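# Three Endpoint Rates Control the Capacity of Simplicial Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Three endpoint growth rates decide where the features of a linear simplicial gradient flow concentrate at infinite depth. We ask whether the same rates limit what the network can fit at finite depth. They do, whatever the width, the depth and the size of the weights. For symmetric, depth-shared weights of width $d$ and unit gain, the largest possible variation of the frequency response over $n$ steps has exact order $\sqrt{m/\log(2m)}$, where $m=\min\{n,d\}$. Consequently, the largest number of Hodge modes that can receive arbitrary labels with margin $\varepsilon$ is $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$. It is attained on 2-complexes of polynomial size. With commuting weights this number drops to $\Theta(1/\varepsilon)$. Without weight sharing, or without symmetry, it is infinite already at width two. We also obtain a generalization bound that depends on the channel weights only through the three rates.

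## 1 Introduction

Liao et al. (2026) study linear simplicial networks whose channel weights are symmetric and shared across depth. They show that the harmonic, gradient and curl endpoint rates determine which Hodge eigenspace dominates as the depth tends to infinity. A trained network, however, is used at finite depth, where every frequency is still present. Its weights need not commute, and a wide network has many parameters with which to shape its response between the endpoints.

We ask whether the rates nevertheless limit that response. *Once the gain allowed by the three rates is fixed, how many Hodge modes can a network label arbitrarily, if its width, depth and weight norms are unrestricted?* If the matrix exponential were operator monotone, an attractive flow would always be a low-pass filter. It is not operator monotone, and the answer depends on the size of this failure.

**Contributions.** We determine the largest oscillation of the response up to absolute constants, jointly in the width and the number of frequencies (Theorem 3.1). We then determine the capacity of the whole model class (Theorem 3.2) and deduce a generalization bound (Corollary 3.4). Finally, we show how the answer depends on each assumption on the weights (Proposition 3.5).

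| Channel weights | Modes shattered with margin $\varepsilon$ |
|---|---|
| shared, symmetric, commuting | $\Theta(1/\varepsilon)$ |
| **shared, symmetric** | $\Theta\big(1/(\varepsilon^2\log(1/\varepsilon))\big)$ |
| symmetric, varying with depth | unbounded |
| shared, non-symmetric | unbounded |

## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants that may change from line to line. Matrix norms are operator norms.

### 2.1 Hodge Modes and the Flow

Let $L^{\rm down},L^{\rm up}$ be the root-to-leaf normalized edge Laplacians of a simplicial complex (Viganò et al., 2026). They are positive semidefinite, have spectra in $[0,1]$, and satisfy $L^{\rm down}L^{\rm up}=0$. A *mode* is a joint eigenvector. Its eigenvalue pair is $(\nu,0)$ for a gradient mode, $(0,\nu)$ for a curl mode, and $(0,0)$ for a harmonic mode. Our upper bounds use only these properties, so they hold at every rank.

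We consider the flow of Liao et al.,
$$\dot F=FW_0+L^{\rm down}FW_1+L^{\rm up}FW_2,$$
with symmetric $W_i\in\mathbb R^{d\times d}$. A *network* lifts an edge signal $x$ to $F(0)=xa^\top$, runs the flow to a depth $t$, and outputs $F(t)b$, where $a,b\in\mathbb R^d$. It multiplies a mode of frequency $\nu$ by the *response*
$$f(\nu)=b^\top e^{t(W_0+\nu W_i)}a,$$
with $i=1$ in the gradient family and $i=2$ in the curl family. Harmonic modes receive $f(0)$. The network is *attractive* if $W_1,W_2\preceq0$.

### 2.2 Gain and Capacity

Let $\nu_g^{\max},\nu_c^{\max}$ be the top frequencies of the two families, or any upper bounds for them. The endpoint rates are
$$\rho_H=\lambda_{\max}(W_0),\qquad \rho_G=\lambda_{\max}(W_0+\nu_g^{\max}W_1),\qquad \rho_C=\lambda_{\max}(W_0+\nu_c^{\max}W_2).$$

**Definition 2.1 (Gain).** The gain of a network is $\Gamma=\|a\|\|b\|e^{t\rho}$, where $\rho=\max\{\rho_H,\rho_G,\rho_C\}$.

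Convexity of $\lambda_{\max}$ gives $|f|\le\Gamma$. The gain does not bound the norms of the weights, since it ignores large negative eigenvalues.

**Definition 2.2 (Variation).** $V(n,d)$ is the supremum of $\sum_{j=1}^n|f(\nu_j)-f(\nu_{j-1})|$. It is taken over networks of width at most $d$ and gain at most one, and over points $0\le\nu_0\le\dots\le\nu_n\le\nu^{\max}$ in one family. We allow $d=\infty$ to mean any finite width.

**Definition 2.3 (Shattering; Kearns & Schapire, 1994).** A list of $n$ modes is *$\varepsilon$-shattered* if there are levels $\kappa_1,\dots,\kappa_n$ with the following property. For every $\xi\in\{\pm1\}^n$, some network of gain at most one has responses $f_j$ on these modes with $\xi_j(f_j-\kappa_j)\ge\varepsilon$ for all $j$. We write $\operatorname{fat}(\varepsilon)$ for the supremum of $n$ over all complexes.

## 3 Capacity at Fixed Endpoint Rates

### 3.1 Oscillation and Shattering

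**Theorem 3.1 (Variation law).** *For all $n,d\ge1$ and $m=\min\{n,d\}$,*
$$c\sqrt{\frac m{\log(2m)}}\le V(n,d)\le C\sqrt{\frac m{\log(2m)}}.$$
*The lower bound is attained by attractive networks.*

The upper bound is proved in App. A. We write the exponential as a contour integral of resolvents, whose variation at argument $\omega$ is $O(m^{\omega/\pi})$. The contour crosses the imaginary axis, which contributes $\sqrt m$. A saddle point at that crossing contributes $1/\sqrt{\log m}$. The lower bound uses an explicitly solvable Toeplitz semigroup (App. B).

**Theorem 3.2 (Capacity law).** *For all sufficiently small $\varepsilon>0$,*
$$\operatorname{fat}(\varepsilon)=\Theta\Big(\frac1{\varepsilon^2\log(1/\varepsilon)}\Big).$$
*More precisely:*

1. *On any complex, at most $C\varepsilon^{-2}/\log(1/\varepsilon)$ modes are $\varepsilon$-shattered, for $0<\varepsilon\le1/2$.*
2. *Let $n\ge2$. Any $n$ modes of one family whose positive frequencies satisfy $\nu_{j+1}/\nu_j\ge Cn^{16}$ are $c/\sqrt{n\log n}$-shattered by attractive networks.*
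3. *Such frequencies occur in the curl family of a connected 2-complex with $O(n^2\log n)$ simplices.*

Part 3 depends on higher-order structure. The positive frequencies of a graph are at least inverse polynomial in its number of edges, so a graph needs exponential size to contain such a list.

**Remark 3.3 (Attractive flows need not be low-pass).** The flow multiplies the squared mass of a mode by $\|e^{t(W_0+\nu W_i)}a\|^2$. This is a response with $b=a$ at depth $2t$. For commuting weights it is convex in $\nu$ and has no interior peak. In general, at unit gain, it can have $k$ interior peaks of height $c/\sqrt{k\log k}$ above the adjacent valleys, for all large $k$ (App. B.3). By Theorem 3.1, this order is optimal. The phenomenon is therefore visible in the mode masses, without a readout.

**Consequences.** Theorem 3.1 also controls predictions on arbitrary signals. Let an example consist of a complex and two edge signals $x,y$ of norm at most one, and give it the score $y^\top F(t)b$. For instance, $y$ may select one edge. Evaluate the rates at the common frequency bound $1$.

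**Corollary 3.4 (Generalization).** *On any $n$ examples, the scores of all networks of gain at most $\Gamma$ have empirical Rademacher complexity*
$$\frac1n\,\mathbb E_\xi\sup\sum_{j=1}^n\xi_j\,\mathrm{score}_j\le C\,\Gamma\sqrt{\frac{\log(2n)}n}.$$

The complexes may have different sizes, and no spectral gap is assumed.

### 3.2 Analysis: Commutativity, Sharing and Symmetry

For depth-varying symmetric weights, define the gain by replacing $t\rho$ with $\int_0^t\rho(s)\,ds$. For non-symmetric weights, replace $e^{t\rho}$ with the supremum of $\|e^{t(W_0+\nu W_i)}\|$ over both frequency intervals.

**Proposition 3.5 (Other weight classes).**

1. *If $W_0$ commutes with $W_1$ and $W_2$, every response has total variation at most $\Gamma$. This class has $\operatorname{fat}(\varepsilon)=\Theta(1/\varepsilon)$.*
2. *Depth-varying symmetric attractive networks of width two have $\operatorname{fat}(\varepsilon)=\infty$ for every $\varepsilon<1$.*
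3. *The same holds for depth-shared non-symmetric networks of width two.*

Part 1 includes pure Laplacian propagation, where $W_0=0$. Parts 2 and 3 show that Theorem 3.2 needs both sharing and symmetry.

**Remark 3.6 (Discrete layers).** Consider $N$ Euler layers of step $\tau$, with gain $\|a\|\|b\|(1+\tau\rho)^N$. The upper bounds of Section 3.1 remain valid if $1+\tau\rho>0$ and $I+\tau G\succeq\frac12(1+\tau\rho)I$ for each of the three endpoint generators $G$ (App. A.3). The lower bounds carry over by letting $\tau\to0$.

## 4 Related Works

The model and its endpoint rates come from Liao et al. (2026), who extend the graph analysis of Di Giovanni et al. (2023). Their finite-depth estimate measures the distance to the limiting regime and depends on a spectral gap. It does not address capacity.

Norm-based capacity bounds are known for general networks (Golowich et al., 2018), message-passing networks (Garg et al., 2020), and spectral graph networks (Martirosyan et al., 2026). They involve Frobenius norms, the network size, or the filter basis. By Proposition 3.5, layerwise operator norms alone cannot give our bound. The integral Lipschitz condition of Gama et al. (2020) permits a fixed oscillation at every frequency scale, so it does not give finite capacity either. Dudley (1992) relates bounded $p$-variation, for $p<2$, to uniform convergence. Our class lies at the borderline $p=2$.

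In matrix analysis, Stahl (2013) proved that $z\mapsto\operatorname{Tr}e^{-P-zQ}$ is completely monotone for $P,Q\succeq0$. Theorem 3.1 measures how far a single entry can be from monotone. Our resolvent lemma is a tool built from existing ideas: Naimark dilation, the triangular truncation estimates of Gohberg & Krein (1970), and the link between nested Galerkin solutions and LU factors used by Feischl (2022). The lower bound uses classical Wiener–Hopf factorization (Böttcher & Silbermann, 1999). Exponentially small Hodge eigenvalues were exhibited by Black et al. (2023), and App. B.5 uses the same doubling idea. We know of no earlier result giving the order in Theorem 3.1 or 3.2.

## 5 Concluding Remarks

The rates that identify the asymptotic regime also bound the capacity of the network at every depth. Non-commuting weights raise that capacity almost quadratically, and symmetry together with sharing keeps it finite.

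**Limitations and future work.** The results concern linear networks with one input and one output channel. The extremal examples use large attractive weights and frequencies spread over many scales. When the frequencies stay a relative distance $\gamma$ from both endpoints, Cauchy's estimate already bounds the variation by $O(\Gamma\log(1/\gamma))$. Our bounds hold uniformly in $\gamma$. We do not know whether the logarithm in Corollary 3.4 is necessary.

# Appendix

## A The Upper Bound in Theorem 3.1

In A.1 and A.2, let $0\preceq G_0\preceq\dots\preceq G_n$ be Hermitian $d\times d$ matrices. Let $\|u\|,\|v\|\le1$ and $m=\min\{n,d\}$.

### A.1 Resolvents along a chain

**Lemma A.1.** *If $\lambda\ne0$ and $\omega=|\arg\lambda|\le3\pi/4$, then*
$$\sum_{j=1}^n\big|u^*[(\lambda+G_j)^{-1}-(\lambda+G_{j-1})^{-1}]v\big|\le C\,m^{\omega/\pi}/|\lambda|.$$

*Proof.* By rescaling and taking adjoints, assume $\lambda=e^{i\omega}$.

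*Dilation.* The matrices $A_j=(I+G_{n-j})^{-1}$ increase with $j$. Put
$$S=\big[A_0^{1/2},\ (A_1-A_0)^{1/2},\ \dots,\ (A_n-A_{n-1})^{1/2}\big],\qquad B=I+(\lambda-1)S^*S.$$
Let $E_j$ project onto blocks $0,\dots,j$, with $E_{-1}=0$. Then $A_j=SE_jS^*$ and $\|S\|\le1$.

The matrix $B$ is normal, and at most $d$ of its eigenvalues differ from $1$. Its numerical range lies in the segment $[1,\lambda]$. Each point of this segment has argument in $[0,\omega]$ and modulus at least $\cos(\omega/2)$.

Let $B_{[j]}$ be the principal submatrix on blocks $0,\dots,j$, and pad its inverse with zeros. The push-through identity gives
$$(\lambda+G_{n-j})^{-1}=(I+(\lambda-1)A_j)^{-1}A_j=SB_{[j]}^{-1}S^*.$$

*Triangularization.* Since $B_{[j-1]}$ is invertible, the space $\{x=E_jx:\ E_{j-1}Bx=0\}$ projects bijectively onto block $j$. The Hermitian part of $e^{-i\omega/2}B$ is positive definite. Hence this space has a basis in which the form $x^*By$ is diagonal with entries of modulus one. Take that basis as block column $j$ of a matrix $U$.

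Then $U$ is invertible and block upper triangular. The matrix $K=U^*BU$ is block lower triangular, and its diagonal blocks are diagonal unitary matrices. Therefore
$$B_{[j]}^{-1}=UE_jK^{-1}U^*.$$
Cauchy–Schwarz over the blocks bounds the sum in the lemma by $\|U\|\,\|UK^{-*}\|$.

For every matrix $Z$ we have $\cos(\omega/2)\|Z\|^2\le\|Z^*BZ\|$. Taking $Z=U$ and $Z=UK^{-*}$ bounds the sum by
$$C\,(\|K\|\,\|K^{-1}\|)^{1/2}.\tag{1}$$

*The logarithm of $K$.* Write the principal logarithm as $\log K=X+iY$ with $X,Y$ Hermitian. We have $\operatorname{Im}K\succeq0$ and
$$\log K=\int_0^\infty\big[(1+s)^{-1}I-(K+s)^{-1}\big]\,ds,$$
so $Y\succeq0$. The same formula applied to $e^{-i\omega}K$, whose imaginary part is negative semidefinite, gives $Y\preceq\omega I$.

The function $Z\mapsto\operatorname{Im}\operatorname{Tr}\log(Z^*BZ)$ is continuous on the connected group of invertible complex matrices. It is congruent to $\arg\det B$ modulo $2\pi$, so it is constant. Thus
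$$\operatorname{Tr}Y=\operatorname{Im}\operatorname{Tr}\log B\le\omega d.$$
Finally, $\log K$ is block lower triangular with skew-Hermitian diagonal blocks. Hence $X_{jk}=i\operatorname{sgn}(j-k)Y_{jk}$.

*Bounding $X$.* Write a unit vector as $x=\sum_j\sqrt{p_j}\,e_j$, with $e_j$ a unit vector in block $j$. Then $x^*Xx=\operatorname{Tr}(JY')$, where
$$Y'_{jk}=e_j^*Ye_k,\qquad J_{kj}=i\operatorname{sgn}(j-k)\sqrt{p_jp_k}.$$
Here $0\preceq Y'\preceq\omega I$ and $\operatorname{Tr}Y'\le\omega(m+1)$.

Divide $[0,1]$ into consecutive intervals of lengths $p_j$. Up to sign, $J$ is the compression to their normalized indicators of the operator with kernel $i\operatorname{sgn}(s-s')$. That operator has the eigenbasis $e^{i\pi qs}$, with $q$ odd, and eigenvalues $2/(\pi q)$. By interlacing,
$$|x^*Xx|\le\frac{2\omega}\pi\sum_{l=1}^{m+1}\frac1{2l-1}\le\frac\omega\pi\log m+C.$$
Therefore $\|K^{\pm1}\|\le e^{\|X\|}\le Cm^{\omega/\pi}$, and (1) finishes the proof. ∎

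### A.2 Exponentials along a chain

**Lemma A.2.** $\ \sum_{j=1}^n|u^*(e^{-G_j}-e^{-G_{j-1}})v|\le C\sqrt{m/\log(2m)}$.

*Proof.* Put $\ell=1+\pi^{-1}\log m$. Use the formula
$$e^{-G}=\frac1{2\pi i}\int e^\lambda(\lambda+G)^{-1}\,d\lambda$$
on the contour $\lambda=\ell(1-|s|+is)$, $s\in\mathbb R$. On this contour $|\arg\lambda|<3\pi/4$ and $|d\lambda|/|\lambda|\le2\,ds$. By Lemma A.1, the sum is at most
$$C\int_0^\infty e^{\ell\psi(s)}\,ds,\qquad\psi(s)=1-s+\arg(1-s+is).$$
We compute
$$\psi'(s)=\frac{2s(1-s)}{(1-s)^2+s^2}.$$
So $\psi$ has its unique maximum $\pi/2$ at $s=1$. Also $\psi''(1)=-2$, and $\psi'\to-1$ at infinity. It follows that
$$\psi(s)\le\pi/2-c\min\{|s-1|,|s-1|^2\}.$$
The integral is therefore at most $Ce^{\pi\ell/2}/\sqrt\ell$, which is the stated bound. ∎

### A.3 From chains to responses

Fix a family, and put
$$z=\nu/\nu^{\max},\qquad P=t(\rho I-W_0),\qquad Q=t(\rho I-W_0-\nu^{\max}W_i).$$
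The definition of $\rho$ gives $P,Q\succeq0$. With $u=b/\|b\|$ and $v=a/\|a\|$,
$$f(\nu)=\Gamma\,\varphi(1-z,z),\qquad\varphi(s,z)=u^\top e^{-sP-zQ}v.$$
Insert the point $z=1/2$ into the list of frequencies. By the symmetry between $P$ and $Q$, it suffices to treat $z\le1/2$.

For $s\in[1/2,1]$ and $z\in(0,1/2]$, we have $|\varphi|\le1$ on the complex polydisc
$$|s'-s|\le s/3,\qquad|z'-z|\le z/3,\tag{2}$$
because $\operatorname{Re}(s'P+z'Q)\succeq0$ there. Cauchy's estimates give $|\partial_s\varphi|\le6$ and $|\partial_s\partial_z\varphi|\le18/z$. Hence
$$\Big|\frac d{dz}\big[\varphi(1-z,z)-\varphi(1,z)\big]\Big|\le6+z\cdot\frac{18}z=24.$$
The matrices $P+zQ$ increase with $z$, so Lemma A.2 applies to $\varphi(1,z)$. This proves the upper bound. ∎

**Discrete layers.** Put $\alpha=1+\tau\rho$ and
$$P=I-(I+\tau W_0)/\alpha,\qquad Q=I-(I+\tau W_0+\tau\nu^{\max}W_i)/\alpha.$$
Under Remark 3.6, $0\preceq P,Q\preceq I/2$. Now take $\varphi(s,z)=u^\top(I-sP-zQ)^Nv$.

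On (2) we have $|s'|+|z'|\le2$, $|s'|\le2\operatorname{Re}s'$ and $|z'|\le2\operatorname{Re}z'$. For $H=s'P+z'Q$, Cauchy–Schwarz then gives
$$\|Hx\|^2\le|s'|\,x^*Px+|z'|\,x^*Qx\le2\operatorname{Re}x^*Hx.$$
Thus $\|I-H\|\le1$, and again $|\varphi|\le1$.

Moreover, $\varphi(1,z)=u^\top e^{-G(z)}v$ with $G(z)=-N\log(I-P-zQ)\succeq0$. These matrices increase with $z$, since the logarithm is operator monotone. The preceding proof applies unchanged.

## B The Lower Bounds

We may use complex Hermitian weights. Passing to real and imaginary parts doubles the width and gives real symmetric weights whose response is the real part of the original response.

### B.1 A Toeplitz semigroup

Fix $n\ge2$, and put
$$\delta=\frac1{2n},\qquad r=1-\delta,\qquad\sigma=\frac\delta{\log(1/\delta)}.$$
Note that $r^{2n}\ge1/4$.

Let $H^2$ be the Hardy space with orthonormal basis $1,\zeta,\zeta^2,\dots$, where $\zeta=e^{i\theta}$. Let $T_\beta$ denote multiplication by $\beta$ followed by projection onto $H^2$. Define
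$$g(\theta)=\max\{\sin\theta,0\},\qquad T=T_g,\qquad u=\frac{\sqrt{1-r^2}}{1-r\zeta},\qquad v=\frac{\sqrt{1-r^2}}{1+r\zeta}.$$
Then $0\preceq T\preceq I$, and $u,v$ are unit vectors. Let $\phi(t)=u^*e^{-tT}v$. Its Laplace transform is $h(\lambda)=u^*(\lambda+T)^{-1}v$.

**Lemma B.1.**

- (a) *For $\delta\le y\le2\delta$, we have $|h(\sigma+iy)|\ge\delta^{-1/2}/32$.*
- (b) *Some $t\le Cn^3$ satisfies $|\phi(t)|\ge c/\sqrt{n\log n}$.*

*Proof.* (a) Let $\lambda=\sigma+iy$. The function $\log(\lambda+g)$ is Lipschitz, so its Fourier series $\sum c_j\zeta^j$ converges absolutely. Put
$$\beta_+=\exp\sum_{j\ge0}c_j\zeta^j,\qquad\beta_-=\exp\sum_{j>0}c_{-j}\bar\zeta^j.$$
Then $\lambda+T=T_{\beta_-}T_{\beta_+}$, with inverse $T_{1/\beta_+}T_{1/\beta_-}$.

We have $T_{\bar\zeta}v=-rv$, and $u^*w=\sqrt{1-r^2}\,w(r)$ for $w\in H^2$. The symmetry $g(\pi-\theta)=g(\theta)$ gives $(-1)^jc_{-j}=c_j$. Therefore
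$$h(\lambda)=\frac{1-r^2}{1+r^2}\exp\Big(-c_0-2\sum_{j>0}c_jr^j\Big).$$
Let $p=(1-r^2)/|1-r\zeta|^2$ and $q=2r\sin\theta/|1-r\zeta|^2$. Taking moduli gives
$$|h(\lambda)|=\frac{1-r^2}{1+r^2}\exp\Big(-\int_{-\pi}^\pi\big[p\log|\lambda+g|+q\arg(\lambda+g)\big]\frac{d\theta}{2\pi}\Big).\tag{3}$$
We bound three contributions to the integral.

- We have $|\lambda+g|\le3\delta+|\sin\theta|\le4|1-r\zeta|$. By the Poisson formula, the term containing $p$ is at most $\log(4(1-r^2))$.
- On $(0,\pi)$, we have $\arg(\lambda+g)\le2\delta/\sin\theta$. The term containing $q$ contributes at most $2\delta r/(1-r^2)\le1$ there.
- On $(-\pi,0)$, the argument equals $\omega=\arg\lambda\ge\pi/2-1/\log(1/\delta)$. The contribution is
$$-\frac\omega\pi\log\frac{1+r}{1-r}\le-\frac12\log\frac1\delta+\frac1\pi.$$

Substitution in (3) gives $|h|\ge\frac18e^{-1-1/\pi}\delta^{-1/2}$, which proves (a).

(b) By Plancherel's theorem and (a),
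$$\int_0^\infty e^{-2\sigma t}|\phi(t)|^2\,dt=\frac1{2\pi}\int_{\mathbb R}|h(\sigma+iy)|^2\,dy\ge c_1$$
for an absolute $c_1>0$. Since $|\phi|\le1$, the part beyond $t_0=1/(2c_1\sigma^2)$ is at most $c_1/2$. Hence $\max_{t\le t_0}|\phi(t)|^2\ge c_1\sigma$. Finally, $t_0\le Cn^3$. ∎

Let $\Pi_k$ project onto $\zeta^kH^2$. Multiplication by $\zeta^k$ identifies $T$ with its compression to that space. Also $\Pi_ku=r^k\zeta^ku$ and $\Pi_kv=(-r)^k\zeta^kv$. Thus
$$u^*\Pi_ke^{-t\Pi_kT\Pi_k}\Pi_kv=(-r^2)^k\phi(t).\tag{4}$$
Let $T_D$ be the truncation of $T$ to the first $D$ basis vectors. By strong convergence, the corresponding truncations of the left side of (4) converge to the right side as $D\to\infty$.

### B.2 Selecting a subspace by its frequency

**Lemma B.2.** *Let $P,Z\succeq0$, and let $\Pi$ be an orthogonal projector commuting with $Z$. Suppose $Z\succeq R(I-\Pi)$ and $\|Z\Pi\|\le1/R$, with $R\ge1$. Then*
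$$\|e^{-P-Z}-\Pi e^{-\Pi P\Pi}\Pi\|\le(\|P\|+2)/\sqrt R.$$

*Proof.* Let $y(s)=e^{-s(P+Z)}y_0$ with $\|y_0\|=1$. The spectral theorem gives $y^*(P+Z)y\le1/(2es)$. Hence $\|(I-\Pi)y(s)\|\le(2esR)^{-1/2}$. Both the value of this bound at $s=1$ and its integral over $[0,1]$ are at most $R^{-1/2}$. Now apply Duhamel's formula to
$$(\Pi y)'=-\Pi P\Pi y-\Pi P(I-\Pi)y-Z\Pi y.\qquad∎$$

Suppose $\nu_{j+1}/\nu_j\ge R^2$, and let $0=k(0)\le k(1)\le\dots\le k(n)$ be integers. Define a diagonal matrix $Q$, with indices starting at zero, by
$$Q_{ll}=R/\nu_j\quad\text{if }k(j-1)\le l<k(j),\qquad Q_{ll}=0\quad\text{if }l\ge k(n).\tag{5}$$
Then $Z=\nu_jQ$ and $\Pi=\Pi_{k(j)}$ satisfy the hypotheses of Lemma B.2.

### B.3 Proof of Theorem 3.2(2) and Remark 3.3

Choose $t$ as in Lemma B.1(b). Multiply $u$ by a phase so that $\eta:=\phi(t)>0$. Given signs $\xi_j$, choose
$$k(j)\in\{k(j-1),\,k(j-1)+1\}\quad\text{with}\quad(-1)^{k(j)}=\xi_j.$$
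Take depth one, $W_0=-tT_D$ and $W_1=W_2=-Q$, with $Q$ as in (5). Let $a$ and $b$ be the truncations of $v$ and $u$. All three rates are nonpositive, so the gain is at most one.

Choose $D$ so that the truncation errors in (4) are at most $\eta/16$. For $R=Cn^8$, the error in Lemma B.2 is also at most $\eta/16$. Hence
$$\xi_jf(\nu_j)\ge r^{2n}\eta-\eta/8\ge\eta/8.$$
This proves shattering with all levels equal to zero. ∎

For Remark 3.3, take $k(j)=j$, and let $a=b$ be the truncation of $(u+v)/2$. As $R\to\infty$ and then $D\to\infty$, the response at $\nu_j$ tends to
$$r^{2j}\big(\alpha+(-1)^j\eta/2\big),\qquad\alpha=\tfrac14\big(u^*e^{-tT}u+v^*e^{-tT}v\big)\in[0,\tfrac12].$$
Each interior even term exceeds both its neighbors by at least $\eta/4-1/(2n)$. For large $n$, this is at least $c/\sqrt{n\log n}$.

### B.4 The lower bound in Theorem 3.1

The scalar response $e^{-t\nu}$ shows that $V(1,1)\ge1/2$. By monotonicity in both arguments, it suffices to prove $V(n,2n+2)\ge c\sqrt{n/\log n}$ for $n\ge2$.

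Take $k(j)=j$ in (5), and choose positive frequencies $\nu_0<\dots<\nu_n\le\nu^{\max}$ with consecutive ratios at least $R^2$. Put $G_j=T_D+\nu_jQ$ and
$$\Phi(t)=\sum_{j=1}^n(-1)^j\,u^*(e^{-tG_j}-e^{-tG_{j-1}})v.$$
Let $\Lambda$ be the Laplace transform of $\Phi$, and put $\lambda_0=\sigma+i\delta$. Let $R\to\infty$ and then $D\to\infty$. Lemma B.2, (4) and dominated convergence give
$$\Lambda(\lambda_0)\longrightarrow h(\lambda_0)(1+r^2)\sum_{j=1}^nr^{2j-2}.$$
By Lemma B.1(a), we can fix $D$ and $R$ with $|\Lambda(\lambda_0)|\ge cn^{3/2}$.

*Reducing the width.* Compress $T_D,Q,u,v$ to the span of the $n+1$ vectors $(\lambda_0+G_j)^{-1}v$. These vectors still solve the compressed resolvent equations, so $\Lambda(\lambda_0)$ is unchanged. From now on, $\Phi$ and $\Lambda$ refer to the compressed system.

*Returning to the exponential.* By Lemma A.1, the analytic function
$$\Theta(\lambda)=n^{-1}\lambda^{i(\log n)/\pi}\Lambda(\lambda)$$
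is bounded by $C$ on the disc $|\lambda-\lambda_0|\le\delta/2$. Also $|\Theta(\lambda_0)|\ge c$. Cauchy's estimate gives $|\Theta|\ge c/2$ on a segment $\lambda_0+i[0,c'\delta]$, with $c'>0$ absolute.

On this segment $\arg\lambda\ge\pi/2-1/\log(1/\delta)$, so $|\Lambda|\ge cn^{3/2}$. Plancherel's theorem now gives
$$\frac\pi\sigma\sup_t|\Phi(t)|^2\ge\int_{\mathbb R}|\Lambda(\sigma+iy)|^2\,dy\ge cn^3\delta.$$
Thus $|\Phi(t)|\ge c\sqrt{n/\log n}$ for some $t$. Multiply $u$ by a phase so that $\Phi(t)$ is real, and pass to real weights. The resulting attractive network has gain at most one, width at most $2n+2$, and variation at least $|\Phi(t)|$. ∎

### B.5 Proof of Theorem 3.2(3)

Fix a triangulated Möbius band whose core and boundary are disjoint cycles of three edges. Let $M_0$ be a triangle. For $1\le j\le k$, attach a copy $M_j$ of the band by identifying its core with the boundary $S_{j-1}$ of $M_{j-1}$. Call the resulting complex $Y_k$. It has $O(k)$ simplices.

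Orient each band coherently as an annulus cut along its core. With suitable orientations of the cycles,
$$\partial[M_0]=S_0,\qquad\partial[M_j]=S_j-2S_{j-1}.$$
The chain $\sum_j2^{k-j}[M_j]$ therefore has boundary $S_k$ and norm at least $2^k$.

Conversely, suppose a 2-chain $w$ has $\|\partial w\|\le1$. Its coefficients differ by at most one across each interior edge of an annulus. So on $M_j$ they equal some number $w_j$ up to $O(1)$. An edge of $S_k$ gives $w_k=O(1)$, and an edge of $S_j$ gives $w_j=2w_{j+1}+O(1)$. Hence $\|w\|=O(2^k)$. The smallest singular value of $\partial$ on 2-chains is thus $\Theta(2^{-k})$.

Every edge lies in one, two or three triangles. The root-to-leaf weights of edges and triangles therefore lie between absolute positive constants. Hence $Y_k$ has a curl frequency of order $4^{-k}$.

Join $Y_q,Y_{2q},\dots,Y_{nq}$ at one vertex. The upper edge Laplacian of the result is the direct sum of those of the pieces. Taking $q=\lceil C\log n\rceil$ gives the required frequency ratios with $O(n^2\log n)$ simplices. Larger $q$ gives arbitrarily large ratios. ∎

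## C Remaining Proofs

### C.1 Proof of Theorem 3.2(1)

Suppose $n$ modes are $\varepsilon$-shattered. Count harmonic modes as gradient modes of frequency zero. One family then contains $k\ge n/2$ of the modes, which we order by frequency.

Choose responses $f^+$ and $f^-$ realizing the two alternating sign patterns. Their difference alternates in sign and has magnitude at least $2\varepsilon$. If $k\ge2$, it follows that
$$4\varepsilon(k-1)\le2V(k-1,\infty).$$
Theorem 3.1 gives $k\log k\le C\varepsilon^{-2}$, which implies the claim. ∎

### C.2 Proof of Corollary 3.4

Assume $\Gamma=1$. In an orthonormal basis of modes $\mathbf u_l$, a score equals $\sum_l(y^\top\mathbf u_l)(\mathbf u_l^\top x)f_l$, where $f_l$ is the response on $\mathbf u_l$. These coefficients have $\ell^1$ norm at most one.

The Rademacher average is convex in the coefficients of each example. It is therefore largest when each example is a single mode, up to a sign that can be absorbed into $\xi_j$. Treat the two families separately. Adding points cannot decrease the unnormalized average, so assume there are $n=2^S$ points, ordered by frequency.

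Let $\pi_s(j)$ be the first index of the dyadic block of length $n2^{-s}$ containing $j$. Then
$$f_j=f_{\pi_0(j)}+\sum_{s=1}^S\big(f_{\pi_s(j)}-f_{\pi_{s-1}(j)}\big).$$
The first term contributes at most $\sqrt n$ to $\mathbb E\sup\sum_j\xi_jf_j$.

At level $s$, the contribution is $\sum_I\Delta_I\sum_{j\in I}\xi_j$. Here $I$ ranges over the $2^{s-1}$ right-child blocks, and the $\Delta_I$ are increments of $f$ over nonoverlapping intervals. The sum of the $k$ largest $|\Delta_I|$ is at most $V(2k,\infty)$. So the $k$-th largest is at most $C/\sqrt{k\log(2k)}$, and
$$\|\Delta\|_{4/3}\le C\,2^{s/4}/\sqrt s.$$
The fourth moment of a Rademacher sum gives
$$\mathbb E\Big(\sum_I\Big|\sum_{j\in I}\xi_j\Big|^4\Big)^{1/4}\le C\sqrt n\,2^{-s/4}.$$
By Hölder's inequality, level $s$ contributes at most $C\sqrt{n/s}$. Summing over $s\le S$ and dividing by $n$ proves the corollary. ∎

### C.3 Proof of Proposition 3.5

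For the lower bounds, use frequencies with $\nu_{j+1}/\nu_j\ge R^2$ and let $R\to\infty$. Such frequencies are supplied by App. B.5.

*Part 1.* In a common eigenbasis of $W_0$ and $W_i$, the response is $\sum_la_lb_le^{t(p_l+\nu q_l)}$. Each exponential is monotone with values in $(0,e^{t\rho}]$. The total variation is therefore at most $\Gamma$, and the argument of C.1 gives $\operatorname{fat}(\varepsilon)=O(1/\varepsilon)$.

Conversely, take depth one, $W_0=0$ and $W_1=W_2=-Q$, with $k(j)=j-1$ in (5). Put $\xi_{n+1}=0$ and
$$a_l=n^{-1/2},\qquad b_l=\frac{\xi_{l+1}-\xi_{l+2}}{2\sqrt n}\qquad(0\le l<n).$$
Both vectors have norm at most one, and
$$f(\nu_j)\longrightarrow\sum_{l\ge j-1}a_lb_l=\frac{\xi_j}{2n}.$$

*Part 2.* We rotate by repeated projection, as in the quantum Zeno effect. Take $W_0=0$ and $a=b=(1,0)^\top$, and put $\xi_0=1$. For each $j$ with $\xi_j\ne\xi_{j-1}$, run $N$ unit-time stages. In stage $l$, use
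$$W_1=W_2=-(R/\nu_j)\,w_lw_l^\top,$$
where $w_l$ is a unit normal to the line at angle $l\pi/N$. The gain is one.

As $R\to\infty$, these stages act as the identity at frequencies below $\nu_j$. At $\nu_j$ and all later frequencies, they project successively onto the $N$ lines. This sends $a$ to $-\cos^N(\pi/N)\,a$. Letting $N\to\infty$ gives $f(\nu_j)\to\xi_j$ for every $j$.

*Part 3.* Take $W_0=0$, $a=b=(1,0)^\top$, and $W_1=W_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The gain is one and $f(\nu)=\cos(t\nu)$.

Starting from $t=0$, successively increase $t$ by at most $2\pi/\nu_j$ to make $\cos(t\nu_j)=\xi_j$. All later adjustments together change this phase by at most $2\pi/(R^2-1)$. Hence $f(\nu_j)\to\xi_j$ as $R\to\infty$. ∎
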